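\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SW}{\textsf{SWAP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Support Recovery by Variable Swapping\\ in High-Dimensional Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of locating the non-zero entries of a sparse vector from noisy and correlated linear measurements. The \SW{} algorithm exchanges one variable at a time for as long as the least-squares loss decreases. The main theorem of Vats and Baraniuk states that it reaches the true support from any starting point, given a condition on the correlations and enough observations. We give a short, self-contained proof. The key step shows that \SW{} can stop at a given wrong support only if the observations fall in one of two fixed half-spaces. A scalar Chernoff bound and a union bound then finish the argument, with no concentration of quadratic forms and no analysis of exhaustive search. The proof keeps the original constants, removes three hypotheses, and bounds the probability of error by $2/\binom{p}{k}$, where $p$ is the dimension and $k$ is the sparsity level.
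\end{abstract}

\section{Introduction}

A recurring task in statistics and signal processing is to find the support of a sparse vector $\beta^*$ from observations $y=X\beta^*+w$, where the matrix $X$ is known and $w$ is noise. In applications such as gene expression analysis and imaging, the columns of $X$ are strongly correlated. An irrelevant column can then imitate the relevant ones and be selected in their place.

\citet{VB} proposed to repair such mistakes with \SW, a local search over supports of a fixed size. Their central guarantee, Theorem~4 of that paper, covers an arbitrary initial support. This paper gives a simpler proof of that guarantee.

\subsection{The Proof: Overview}

Call a support \emph{stable} if no exchange of one variable lowers its loss. The output of \SW{} is always stable, so it suffices to rule out stable supports other than the true one. To each such support we attach two deterministic vectors $v_+$ and $v_-$, of norm at most $\sqrt2$, with the following properties:
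\begin{itemize}
\item[(P1)] If the support is stable, then $v_+^Ty\le0$ or $v_-^Ty\le0$.
\item[(P2)] Both $v_+^Ty$ and $v_-^Ty$ have a large positive mean.
\end{itemize}
Hence a wrong support can be stable only if one of two linear functions of the noise has a large deviation.

\subsection{Related Work}

The only earlier proof of the theorem that we know is the original one of \citet{VB}; see also the conference version \citep{VBnips}. It first analyzes exhaustive search, following \citet{Wainwright}, to show that the true support minimizes the loss. It then expands the effect of a swap into a signal term, a cross term, and a quadratic form in the noise, bounds each of them, and balances the three bounds. From that proof we keep the choice of the variable to remove, the rank-one formula for the loss, the use of H\"older's inequality with a restricted eigenvalue, and the union bound. We need neither the exhaustive search analysis nor the expansion.

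The H\"older step goes back to the analysis of orthogonal matching pursuit by \citet{Tropp}, which \citet{Zhang} and \citet{CaiWang} extended to random noise. \citet{Soussen} carried it over to orthogonal least squares by means of projected and normalized columns, and \citet{Hashemi} added bounded noise. From these analyses we borrow the idea of keeping the noise along the true columns together with the signal and splitting off only its orthogonal part. They concern forward selection, in which all variables chosen so far are correct, whereas \SW{} may hold any number of wrong ones.

\citet{GZ} show that a related local search has no spurious local minima. Their matrix has independent Gaussian entries, so their result does not cover the fixed correlated matrices studied here.

\section{\SW: Problem Formulation}
\label{sec:model}

This section sets up the model, in the notation of \citet{VB}. We observe $y=X\beta^*+w\in\R^n$, where $X\in\R^{n\times p}$, under the following assumptions:
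\begin{itemize}
\item[(A1)] The support $S^*$ of $\beta^*$ has size $k$, where $1\le k<p$ and $k\le n$. Variables in $S^*$ are \emph{active}, and the others are \emph{inactive}.
\item[(A2)] The matrix $X$ is deterministic, and each column satisfies $\|X_j\|_2^2=n$.
\item[(A3)] The entries of $w$ are independent, and there is a $\sigma>0$ such that $\E\exp(\lambda w_l)\le\exp(\lambda^2\sigma^2/2)$ for all $l$ and all $\lambda\in\R$.
\end{itemize}
Our bounds hold for finite samples, so every parameter may vary with $p$. Let $X_S$ consist of the columns indexed by $S$, and let $\Pi^\perp[S]$ be the projection onto the orthogonal complement of their span. The loss of $S$ is
\[
\cL(S)=\min_\alpha\|y-X_S\alpha\|_2^2=\|\Pi^\perp[S]y\|_2^2 .
\]

In what follows, Section~\ref{sec:alg} recalls the algorithm, Section~\ref{sec:theory} states and discusses the guarantees, and Section~\ref{sec:end} sums up. The complete proofs are in the appendices.

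\section{\SW: Detailed Description}
\label{sec:alg}

The algorithm receives $y$, $X$, and a support $S^{(1)}$ of size $k$, which may depend on $y$. Starting from $r=1$, it repeats two steps:
\begin{enumerate}
\item Among the sets $(S^{(r)}\setminus\{i\})\cup\{j\}$ with $i\in S^{(r)}$ and $j\notin S^{(r)}$, find a set $S'$ of least loss.
\item If $\cL(S')<\cL(S^{(r)})$, put $S^{(r+1)}=S'$ and increase $r$ by one. Otherwise, return $\widehat S=S^{(r)}$.
\end{enumerate}
The loss decreases strictly and there are finitely many supports, so the algorithm terminates. Its output is stable and satisfies $\cL(\widehat S)\le\cL(S^{(1)})$.

\section{Theoretical Analysis of \SW}
\label{sec:theory}

Section~\ref{sec:param} recalls the parameters that appear in the results of Section~\ref{sec:results}. Section~\ref{sec:example} explains one of the hypotheses through an example, and Section~\ref{sec:disc} comments on the proof.

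\subsection{Some Important Parameters}
\label{sec:param}

All of the following definitions are those of \citet{VB}. Let $\beta_{\min}=\min_{j\in S^*}|\beta^*_j|$, and define the restricted eigenvalues
\begin{align*}
\rho_{2k}&=\inf\left\{\frac{\|X\theta\|_2^2}{n\|\theta\|_2^2}:\ \|\theta\|_0\le2k,\ S^*\subseteq\supp(\theta)\right\},\\
\rho_{k,1}&=\inf\left\{\frac{\|X\theta\|_2^2}{n\|\theta\|_2^2}:\ \|\theta\|_0\le k,\ |S^*\cap\supp(\theta)|\ge1\right\}.
\end{align*}
We take $\rho_{2k}>0$, since otherwise no $n$ meets the sample size conditions below. By continuity, for every $S$ of size $k$,
\begin{equation}
\|X\theta\|_2^2\ge n\rho_{2k}\|\theta\|_2^2\qquad\text{whenever }\supp(\theta)\subseteq S\cup S^* .
\label{eq:re}
\end{equation}
In particular, $\rho_{k,1}>0$. Taking $\theta$ to be an active coordinate vector shows that $\rho_{k,1}\le1$.

For $1\le d\le k$, let $\Omega_{k,d}$ be the family of supports of size $k$ that miss at most $d$ active variables. With $\Sigma^A=X^T\Pi^\perp[A]X/n$ and $\bar S=S^*\setminus S$, correlations are measured by
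\begin{equation}
\gamma_d=\max_{S\in\Omega_{k,d}\setminus\{S^*\}}\ \min_{i\in S\setminus S^*}\
\frac{\Big\|\Sigma^{S\setminus i}_{i,\bar S}\big(\Sigma^{S\setminus i}_{\bar S,\bar S}\big)^{-1}\Big\|_1^2}{\Sigma^{S\setminus i}_{i,i}} .
\label{eq:gamma}
\end{equation}
Finally, let
\[
g(\gamma,\rho,s)=(\gamma-1)+2s\big(\sqrt\gamma+1/\sqrt\rho\big)+2s^2 .
\]

\subsection{Statement of the Main Results}
\label{sec:results}

Theorem~\ref{thm:main} is the main result. Theorem~\ref{thm:warm} records what the same proof gives for a good initial support. Both assume (A1)--(A3).

\subsubsection{Initialization with an Arbitrary Support}

\begin{theorem}
\label{thm:main}
Suppose that, for some $c>0$,
\[
g(\gamma_k,\rho_{k,1},c\sigma)<0
\qquad\text{and}\qquad
n>\frac{2\log\binom pk}{c^2\beta_{\min}^2\rho_{2k}^2}.
\]
Then, with probability at least $1-2/\binom pk$, \SW{} returns $S^*$ from every initial support of size $k$. In particular, $\Prob(\widehat S=S^*)\ge1-2/p\to1$ as $p\to\infty$.
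\end{theorem}

The proof is in Appendix~\ref{app:main}. Theorem~4 of \citet{VB} asserts that $\Prob(\widehat S=S^*)\to1$ under the same two conditions together with three more: $|S^*\setminus S^{(1)}|>1$, $c^2<1/(18\sigma^2)$, and $\log\binom pk>4+\log(k^2(p-k))$. It is therefore contained in Theorem~\ref{thm:main}.

\subsubsection{Initialization with a Partially Correct Support}

Fix $1\le d\le k$ and suppose that $|S^*\setminus S^{(1)}|=d$. Let $\cE_{k,d}$ be the event that $S^{(1)}$ has a strictly smaller loss than every other support of size $k$ that misses at least $d$ active variables.

\begin{theorem}
\label{thm:warm}
Suppose that, for some $c>0$,
\[
g(\gamma_d,\rho_{k,1},c\sigma)<0
\qquad\text{and}\qquad
n>\frac{3\log\binom pd}{c^2\beta_{\min}^2\rho_{2k}^2}.
\]
Then $\Prob(\widehat S=S^*)\ge\Prob(\cE_{k,d})-2/\binom pd$.
\end{theorem}

The proof is in Appendix~\ref{app:warm}. The corresponding statement of \citet[Theorem~5]{VB} has the constant $6$ in place of $3$, and $\gamma_{d-1}$ in place of $\gamma_d$. We show next that $\gamma_{d-1}$ does not suffice, because it leaves the initial support uncontrolled.

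\subsection{Example}
\label{sec:example}

Let $k=d=2$, $S^*=\{1,2\}$, $\beta^*_1=\beta^*_2=1$, and $w=0$. Take $n\ge p$ and orthonormal vectors $f_1,\dots,f_p\in\R^n$. Put $X_j=\sqrt n f_j$ for $j\notin\{3,4\}$, and
\[
X_3=\frac{\sqrt n}{3}\big(f_1+f_2+f_3+\sqrt6f_4\big),\qquad
X_4=\frac{\sqrt n}{3}\big(f_1+f_2+f_3-\sqrt6f_4\big).
\]
For $S^{(1)}=\{3,4\}$, the loss is $2n/3$. Replacing either element by an active variable gives $7n/8$, and replacing it by some $j\ge5$ gives $14n/9$. Any pair within $\{5,\dots,p\}$ has loss $2n$. Thus $\cE_{2,2}$ holds, and \SW{} stops at once at the wrong support.

On the other hand, $\gamma_1=(1/3)^2/(8/9)=1/8$, and the restricted eigenvalues are positive and independent of $p$. Hence $g(\gamma_1,\rho_{2,1},c\sigma)<0$ for small $c$, while $n$ and $p$ can be taken large enough to meet the remaining conditions.

\subsection{Discussion}
\label{sec:disc}

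\begin{remark}
\textbf{(Exhaustive Search)}
Every minimizer of the loss over supports of size $k$ is stable. Once the wrong supports are known to be unstable, $S^*$ must be the unique minimizer. The success of exhaustive search, which is an input to the original proof, is thus a consequence of ours under the hypotheses of Theorem~\ref{thm:main}.
\end{remark}

\begin{remark}
\textbf{(The Exponent)}
Put $q=c^2n\beta_{\min}^2\rho_{2k}^2$. The original proof ends with the error term $4\binom pk\exp(-q/2)$, and the hypothesis $q>2\log\binom pk$ bounds this only by $4$. Our error term is $2\binom pk\exp(-q)$, which tends to zero under the hypothesis exactly as stated.
\end{remark}

\begin{remark}
\textbf{(Other Guarantees)}
Theorems~3 and~6 of \citet{VB} are companion results under different hypotheses: a start that misses at most one active variable, and a bound on another correlation parameter $\nu_d$. We neither use nor reprove them.
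\end{remark}

\section{Conclusions}
\label{sec:end}

We have derived the recovery guarantee for \SW{} from two linear tail bounds for each wrong support. The only property of the algorithm used in Theorem~\ref{thm:main} is that its output is stable. The guarantee therefore holds for any rule that keeps making improving swaps until none is left.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $1\le d\le k$ and suppose that $g(\gamma_d,\rho_{k,1},c\sigma)<0$. We show below that
\begin{equation}
\Prob(S\text{ is stable})\le2\exp\big(-c^2n\beta_{\min}^2\rho_{2k}^2\big)
\qquad\text{for every }S\in\Omega_{k,d}\setminus\{S^*\}.
\label{eq:key}
\end{equation}
Take $d=k$. By the condition on $n$, the right side is less than $2\binom pk^{-2}$. By the union bound, with probability at least $1-2/\binom pk$, no support of size $k$ other than $S^*$ is stable. Since the output of \SW{} is stable, it then equals $S^*$. \qed

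\subsection{Proof of Equation~(\ref{eq:key})}

Because $\rho_{k,1}\le1$, the condition on $g$ gives $1-\gamma_d>2c\sigma(1+\sqrt{\gamma_d})$. Hence $\delta=1-\sqrt{\gamma_d}$ satisfies $2c\sigma<\delta\le1$.

Fix $S$, let $i$ attain the minimum in \eqref{eq:gamma}, and put
\[
A=S\setminus\{i\},\qquad Z=\Pi^\perp[A]X/\sqrt n,\qquad b=\beta^*_{\bar S}.
\]
Then $Z^TZ=\Sigma^A$, and the columns of $Z$ have norm at most one. Those indexed by $\bar S\cup\{i\}$ are linearly independent by \eqref{eq:re}. Define $a$, $e$, and $h$ by
\[
\frac{Z_i}{\|Z_i\|_2}=Z_{\bar S}\,a+e\quad\text{with }Z_{\bar S}^Te=0,
\qquad\qquad
h=\frac{Z_{\bar S}\,b}{\|b\|_1}.
\]
The normal equations give $a=(\Sigma^A_{\bar S,\bar S})^{-1}\Sigma^A_{\bar S,i}/(\Sigma^A_{i,i})^{1/2}$, so $\|a\|_1\le\sqrt{\gamma_d}$ by the choice of $i$. The vectors $e$ and $h$ are orthogonal and have norm at most one. The deterministic vectors
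\[
v_\pm=\delta h\pm e
\]
therefore satisfy $\|v_\pm\|_2^2\le2$.

\paragraph{Property (P1).}
Adding a variable $j\in\bar S\cup\{i\}$ to $A$ enlarges the span by the orthogonal direction $Z_j$, so it lowers the loss by $(Z_j^Ty)^2/\|Z_j\|_2^2$. If $S$ is stable, then no $j\in\bar S$ lowers the loss by more than $i$ does. Writing $M=\|Z_{\bar S}^Ty\|_\infty$, we get
\[
M\le\max_{j\in\bar S}\frac{|Z_j^Ty|}{\|Z_j\|_2}
\le\frac{|Z_i^Ty|}{\|Z_i\|_2}
=\big|a^TZ_{\bar S}^Ty+e^Ty\big|
\le\sqrt{\gamma_d}\,M+|e^Ty| .
\]
Since $h^Ty\le M$, it follows that $\delta h^Ty\le|e^Ty|$. That is, $v_+^Ty\le0$ or $v_-^Ty\le0$.

\paragraph{Property (P2).}
As $i$ is inactive, $S^*\subseteq A\cup\bar S$, and so $\Pi^\perp[A]X\beta^*=\sqrt n\,Z_{\bar S}b$. This vector has the form $X\theta$ with $\theta$ supported in $A\cup\bar S$ and $\theta_{\bar S}=b$. Thus \eqref{eq:re} gives
\[
\|Z_{\bar S}b\|_2^2\ge\rho_{2k}\|b\|_2^2\ge\rho_{2k}\beta_{\min}\|b\|_1 .
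\]
Since $v_\pm$ lie in the range of $\Pi^\perp[A]$ and $Z_{\bar S}^Te=0$,
\[
v_\pm^TX\beta^*=\sqrt n\,v_\pm^TZ_{\bar S}b=\delta\sqrt n\,\frac{\|Z_{\bar S}b\|_2^2}{\|b\|_1}\ge t,
\qquad\text{where } t=2c\sigma\sqrt n\,\rho_{2k}\beta_{\min}.
\]

\paragraph{Tail bound.}
By (P1) and (P2), if $S$ is stable, then $v_+^Tw\le-t$ or $v_-^Tw\le-t$. Markov's inequality, (A3), and $\|v_\pm\|_2^2\le2$ give, for $\lambda=t/(2\sigma^2)$,
\[
\Prob(v_\pm^Tw\le-t)\le\exp(-\lambda t)\,\E\exp(-\lambda v_\pm^Tw)
\le\exp(-\lambda t+\lambda^2\sigma^2)
=\exp\big(-c^2n\beta_{\min}^2\rho_{2k}^2\big).
\]
Adding the bounds for the two signs proves \eqref{eq:key}. \qed

\section{Proof of Theorem~\ref{thm:warm}}
\label{app:warm}

Since $\cL(\widehat S)\le\cL(S^{(1)})$, on the event $\cE_{k,d}$ the stable support $\widehat S$ belongs to $\Omega_{k,d}$. Each member of $\Omega_{k,d}$ arises from $S^*$ by deleting $d$ variables and then inserting $d$ variables, possibly including deleted ones. Hence $|\Omega_{k,d}|\le\binom pd^2$. By \eqref{eq:key} and the condition on $n$, each member other than $S^*$ is stable with probability at most $2\binom pd^{-3}$. The union bound completes the proof. \qed

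\begin{thebibliography}{9}

\bibitem[Cai and Wang(2011)]{CaiWang}
T.~T. Cai and L.~Wang.
Orthogonal matching pursuit for sparse signal recovery with noise.
\emph{IEEE Transactions on Information Theory}, 57(7):4680--4688, 2011.

\bibitem[Gamarnik and Zadik(2017)]{GZ}
D.~Gamarnik and I.~Zadik.
Sparse high-dimensional linear regression. Algorithmic barriers and a local search algorithm.
arXiv:1711.04952, 2017.

\bibitem[Hashemi and Vikalo(2016)]{Hashemi}
A.~Hashemi and H.~Vikalo.
Sparse recovery via orthogonal least-squares under presence of noise.
arXiv:1608.02554, 2016.

\bibitem[Soussen et~al.(2013)]{Soussen}
C.~Soussen, R.~Gribonval, J.~Idier, and C.~Herzet.
Joint $k$-step analysis of orthogonal matching pursuit and orthogonal least squares.
\emph{IEEE Transactions on Information Theory}, 59(5):3158--3174, 2013. arXiv:1111.0522.

\bibitem[Tropp(2004)]{Tropp}
J.~A. Tropp.
Greed is good: Algorithmic results for sparse approximation.
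\emph{IEEE Transactions on Information Theory}, 50(10):2231--2242, 2004.

\bibitem[Vats and Baraniuk(2013a)]{VB}
D.~Vats and R.~G. Baraniuk.
Swapping variables for high-dimensional sparse regression with correlated measurements.
arXiv:1312.1706, 2013.

\bibitem[Vats and Baraniuk(2013b)]{VBnips}
D.~Vats and R.~G. Baraniuk.
When in doubt, SWAP: High-dimensional sparse recovery from correlated measurements.
In \emph{Advances in Neural Information Processing Systems}, pages 989--997, 2013.

\bibitem[Wainwright(2009)]{Wainwright}
M.~J. Wainwright.
Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting.
\emph{IEEE Transactions on Information Theory}, 55(12):5728--5741, 2009.

\bibitem[Zhang(2009)]{Zhang}
T.~Zhang.
On the consistency of feature selection using greedy least squares regression.
\emph{Journal of Machine Learning Research}, 10:555--568, 2009.

\end{thebibliography}

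\end{document}
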